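# Motif Counts Attain the Efficiency of Maximum Likelihood in the Bounded-Degree Popularity Regression Latent Space Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the expected degree of a latent space network is bounded, the positions cannot be estimated consistently and the likelihood is an intractable integral. Estimation then relies on counts of small subgraphs, or motifs. We prove that motif counts lose no information in the popularity regression-based latent space model. The exact likelihood is locally asymptotically normal, and its information is the limit of explicit matrices built from spanning trees. The exact maximum likelihood estimator is efficient, and motif-based estimators of growing order are asymptotically equivalent to it. The information is strictly smaller than it would be with observed positions. These results hold at every bounded degree in latent dimension one, and under a small-component condition in higher dimensions. For an unknown one-dimensional latent density and bounded covariates, we find the exact local minimax risk. It is approached by the hierarchy of estimating equations that begins with reciprocity and transitivity.

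## 1. INTRODUCTION

Latent space models (Hoff et al., 2002) explain the ties of a network through unobserved positions of its nodes. Their likelihood integrates over all $N$ positions and does not factor. When degrees diverge, each latent variable can be estimated, and likelihood theory is built on that fact. Examples are Bickel et al. (2013) for block models, and Li et al. (2023) and Tian et al. (2026) for inner product models. Gao, Li and Zheng (2026) prove local asymptotic normality (LAN) for an integrated likelihood with scalar node effects and polynomially growing degrees. None of these arguments applies at bounded degree. There, Bickel et al. (2011) showed that motif counts in graphon models remain $\sqrt N$-consistent, but they did not establish efficiency.

This work starts from Gao, Huang, Pan and Wang (2026), hereafter GHPW. Building on Chang et al. (2019), they introduced the popularity regression-based latent space model (PoRe-LSM), in which the radius of attraction of a node is log-linear in its covariates. To avoid the likelihood, they constructed estimators from degrees, reciprocity, transitivity and common neighbors. They asked whether higher-order structures improve efficiency, and found that the rate stops improving. At bounded degree all their estimators have rate $\sqrt N$, so the question concerns the variance. What is the smallest possible variance, and can motifs reach it?

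We answer both questions. Theorem 1 shows that the exact score is a mean square limit of motif counts, which gives LAN and the efficiency of maximum likelihood. Theorem 2 turns this into a computable estimator. Theorem 3 solves the problem with an unknown latent density. To our knowledge, no efficiency bound for the observed graph was previously known in a latent distance model of bounded degree.

LAN does not pass automatically from complete to observed data. Le Cam and Yang (1988) treat independent observations that lose information separately, and Bickel et al. (1998) treat hidden Markov models, where the time order is observed. Here the spatial order itself is hidden. Our argument uses that loss: a small component can be moved anywhere in the latent space without changing the observed graph. This forces any bounded statistic to respond additively, on average, to local changes. We use the Poincaré inequality of Last et al. (2021), the innovations of Baddeley et al. (2008), and a multiscale argument in the style of Gouéré (2008). The cumulant method for motif counts is standard (see Liu and Privault, 2023). Approaching an efficiency bound by adding moments goes back to Hansen (1982) and Chamberlain (1987).

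Section 2 describes the model and its motif statistics. Section 3 treats a known latent density and Section 4 an unknown one. Section 5 concludes, and all proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Model and Notation

Node $i\le N$ has an observed covariate $X_i\sim Q$ and a latent position $Z_i\in\mathbb R^d$ with density $f$. All these variables are independent. Put $\tilde x=(1,x^\top)^\top$, $\theta=(\alpha,\beta^\top)^\top$ and $\gamma_\theta(x)=\exp(\tilde x^\top\theta)$. Given $\mathbb X=(X_i)$ and $\mathbb Z=(Z_i)$, the directed edges $a_{ij}$, $i\ne j$, are independent with probabilities
$$p_{ij}=\exp\Big\{-\frac{N^{2/d}\|Z_i-Z_j\|^2}{2\gamma_\theta(X_j)^2}\Big\}.$$
For $d=1$ this is the model of GHPW with density level $\delta=0$ and $\alpha_N=\alpha-\log N$. We observe $A=(a_{ij})$ and $\mathbb X$. Connectivity always ignores edge directions.

We also allow perturbed densities $f_\eta=f(1+\eta^\top b)$, where $b$ is a bounded, possibly empty, vector of functions with $\int bf=0$. Write $\vartheta=(\theta,\eta)$, with true value $(\theta,0)$. The exact likelihood and its score are
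$$L_N(\vartheta)=\int\prod_{i\ne j}p_{ij}^{a_{ij}}(1-p_{ij})^{1-a_{ij}}\prod_if_\eta(z_i)\,dz_i,\qquad \dot\ell_N=\partial_\vartheta\log L_N .$$

### 2.2. Motif Statistics in PoRe-LSM

A *motif* is a connected directed graph $H$ on $\{1,\dots,n\}$, where $n\geq1$ is its *order*. For a bounded measurable coefficient $g$, let
$$M(H,g)=\sum_{i_1,\dots,i_n\ \mathrm{distinct}}g(X_{i_1},\dots,X_{i_n})\prod_{(r,s)\in H}a_{i_ri_s}.$$
A *motif statistic* $M$ is a finite sum of such terms. By inclusion–exclusion, it is equivalently a sum of a bounded function over the connected induced subgraphs of bounded order. Put $\bar M=N^{-1/2}\{M-E(M|\mathbb X)\}$.

The limiting moments are explicit. With $T$ ranging over the spanning trees formed by edges of $H$, define
$$\chi_H(x;\theta)=(2\pi)^{d(n-1)/2}\Big\{\sum_T\prod_{(r,s)\in T}\gamma_\theta(x_s)^{-2}\Big\}^{-d/2},\qquad \mathsf m\{M(H,g)\}=E(g\chi_H)\int f^n .$$
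Then $EM/N\to\mathsf m(M)$. Ratios of the $\chi_H$ give the reciprocity and transitivity probabilities of GHPW. Let $\dot{\mathsf m}$ be the gradient of $\mathsf m$ in $\vartheta$, with $g$ held fixed.

For $M=M(H,g)$ and $M'=M(H',g')$, consider every way of identifying at least one node of $H$ with nodes of $H'$, one to one. Each gives a glued motif, with repeated directed edges merged and coefficient $gg'$. Let $\Sigma^P(M,M')$ be the sum of $\mathsf m$ over these gluings, and put
$$\Sigma(M,M')=\Sigma^P(M,M')-E\{\bar g(X)\bar g'(X)\},\qquad \bar g(x)=\sum_{r=1}^nE(g\chi_H|X_r=x)\int f^n .$$
Extend these forms bilinearly, and write $\Sigma(M)=\Sigma(M,M)$. Lemma 1 shows that $\bar M\to_dN\{0,\Sigma(M)\}$. The information carried by all motifs is therefore
$$u^\top\mathbf Iu=\sup_M\{2u^\top\dot{\mathsf m}(M)-\Sigma(M)\}.\tag{2.1}$$

## 3. PARAMETER ESTIMATION

### 3.1. The Exact Maximum Likelihood Estimator

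We use two conditions.

- **(C1)** (Nodal Features and Latent Positions) $Ee^{c\|X\|}<\infty$ for all $c$, the matrix $E\tilde X\tilde X^\top$ is nonsingular, and $f$ is bounded.
- **(C2)** (Small Components) For some $\epsilon>0$, consider the stationary network on $\mathbb R^d$ with Poisson intensity $\|f\|_\infty+\epsilon$, covariate law $Q$, and edge probabilities $\exp\{-\|z_i-z_j\|^2/2\bar\gamma(x_j)^2\}$, where $\bar\gamma(x)=\gamma_\theta(x)e^{\epsilon\|\tilde x\|}$. The number of nodes in the component of a typical node has finite moments of all orders.

Condition (C1) is essentially the moment condition of GHPW. In their one-dimensional setting, (C2) is no restriction.

**Proposition 1.** *Assume (C1). If $d=1$, then (C2) holds for every $\theta$. If the covariates are also bounded, the number of nodes in the component has an exponential moment, uniformly in the covariate of the starting node. If $d\ge2$, then (C2) holds for all sufficiently small $\alpha$.*

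**Theorem 1 (Exact Likelihood).** *Assume (C1) and (C2).*

1. *$N^{-1}E\dot\ell_N\dot\ell_N^\top\to\mathbf I$. This matrix is finite, and its $\theta$-block is positive definite.*
2. *For every $u$ and $\varepsilon>0$, some motif statistic $M$ satisfies $\limsup_NE(N^{-1/2}u^\top\dot\ell_N-\bar M)^2\le\varepsilon$.*
3. *$N^{-1/2}\dot\ell_N\to_dN(0,\mathbf I)$, and for every $u$,*
$$\log\frac{L_N(\vartheta+u/\sqrt N)}{L_N(\vartheta)}=N^{-1/2}u^\top\dot\ell_N-\tfrac12u^\top\mathbf Iu+o_p(1).$$
4. *Let $f$ be known, and let $\hat\theta_{\rm mle}$ maximize $L_N$ over a compact set with $\theta$ in its interior. Then $\sqrt N(\hat\theta_{\rm mle}-\theta)=N^{-1/2}\mathbf I^{-1}\dot\ell_N+o_p(1)$.*

The proof is in Appendices S2 and S3.1. By the convolution and local asymptotic minimax theorems (van der Vaart, 1998, Chapter 8), $\mathbf I^{-1}$ is the efficiency bound for all estimators based on $(A,\mathbb X)$.

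### 3.2. A Motif-Based Estimator

Let $f$ be known. Enumerate as $M_1,M_2,\dots$ all statistics $M(H,g)$ of order at least two in which $g$ is the indicator of a box with rational or infinite endpoints. For each order, list the count of directed paths first. Let $\mathbf M_k=(M_1,\dots,M_k)^\top$, with gradient matrix $\mathbf D_k$ and covariance matrix $\boldsymbol\Sigma_k$ from Section 2.2. Put
$$\boldsymbol\Omega_k=(\boldsymbol\Sigma_k+k^{-1}\mathrm{Id})^{-1},\qquad \mathbf I_k=\mathbf D_k^\top\boldsymbol\Omega_k\mathbf D_k .$$
Take a $\sqrt N$-consistent pilot $\tilde\theta$, such as the pseudo maximum likelihood estimator of GHPW in their setting. Estimate these matrices at $\tilde\theta$, replacing expectations under $Q$ by averages over disjoint tuples of covariates. Define
$$\hat\theta_k=\tilde\theta+N^{-1}\hat{\mathbf I}_k^{-1}\hat{\mathbf D}_k^\top\hat{\boldsymbol\Omega}_k\{\mathbf M_k-E_{\tilde\theta}(\mathbf M_k|\mathbb X)\}.\tag{3.1}$$

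**Theorem 2 (Efficiency of Motif Estimators).** *Assume (C1) and (C2). Then $\mathbf I_k\uparrow\mathbf I$. For all large $k$,*
$$\sqrt N(\hat\theta_k-\theta)\to_dN(0,\mathbf V_k),\qquad \mathbf I^{-1}\le\mathbf V_k\le\mathbf I_k^{-1}.$$
*If $k_N\to\infty$ sufficiently slowly, then $\sqrt N(\hat\theta_{k_N}-\hat\theta_{\rm mle})\to_p0$.*

The proof is in Appendix S3.2.

**Remark 1.** For standard normal $f$, the conditional probability of a motif is $\det(\mathrm{Id}+\mathbf L_H)^{-d/2}$. Here $\mathbf L_H$ is the Laplacian with weight $N^{2/d}\gamma_\theta(x_s)^{-2}$ on edge $(r,s)$. Averaging over $N\log N$ random tuples gives the centering in (3.1) up to $o_p(\sqrt N)$. There are $O_p(N)$ connected subgraphs of each order, so for fixed $k$ the update costs $O_p(N\log N)$ operations.

### 3.3. The Cost of Hidden Positions

If the positions were observed, the information about $\theta$ per node would converge to
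$$\mathbf I_{\rm or}=E\{\gamma_\theta(X)^d\tilde X\tilde X^\top\}\int f^2\int\frac{\|y\|^4}{e^{\|y\|^2/2}-1}\,dy .$$

**Proposition 2.** *Under (C1) and (C2), with $f$ known, $\mathbf I_{\rm or}-\mathbf I$ is positive definite.*

The proof is in Appendix S3.3. Thus the efficiency bound at bounded degree cannot be read off from the complete data.

## 4. AN EXTENSION TO AN UNKNOWN LATENT DISTRIBUTION

GHPW observed that the reciprocity and transitivity estimators do not require knowledge of $f$. We now show where this idea leads. Throughout this section we assume the following.

- **(C3)** (Unknown Density) Condition (C1) holds, $d=1$, the covariates are bounded, and $f$ is Lipschitz with $\int|f'|<\infty$.

The limiting mean of a statistic of order $n$ depends on $(\alpha,f)$ only through the factor $c_n=e^{(n-1)\alpha}\int f^n$. Call $M$ *density-free* if, for each $n$, its terms of order $n$ have total limiting mean zero. The reciprocity and transitivity estimating equations are examples of orders two and three.

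Define $\mathbf I^\circ(\alpha)$ by (2.1), with $u$ a direction for $\beta$ and $M$ restricted to be density-free. Let $\mathbf I^*(\alpha)$ be the semiparametric information. That is, $u^\top\mathbf I^*u$ is the infimum of the information in Theorem 1 over all directions whose $\beta$-component is $u$. Here $\alpha$ may vary, and $b$ ranges over centered smooth functions that are constant outside a compact set.

To estimate $\beta$, apply (3.1) with the free parameter $(\beta,c_2,c_3,\dots)$, retaining the orders present in $\mathbf M_k$. Replace $N^{-1}E\{M(H,g)|\mathbb X\}$ by $c_n$ times the average of $g\chi_H(\cdot\,;0,\beta)$ over tuples of covariates. A Poisson regression of the in-degrees gives a pilot for $\beta$, and path counts then give pilots for all the $c_n$ that are needed. Call the result $\hat\beta_k$.

**Theorem 3 (Unknown Latent Density).** *Assume (C3).*

1. *$\mathbf I^\circ$ is positive definite. For large $k$, $\sqrt N(\hat\beta_k-\beta)\to_dN(0,\mathbf V_k^\circ)$, and $\mathbf V_k^\circ\to(\mathbf I^\circ)^{-1}$.*
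2. *For all $\alpha'<\alpha$,*
$$e^{\alpha'}\mathbf I^*(\alpha')\le e^\alpha\mathbf I^\circ(\alpha)\le e^\alpha\mathbf I^*(\alpha).$$
*In particular, $\mathbf I^\circ=\mathbf I^*$ for all but countably many $\alpha$.*
3. *Let $\mathcal N_\epsilon$ consist of the pairs $(\theta_1,f_1)$ satisfying (C3) with $\|\theta_1-\theta\|+\int|f_1'-f'|\le\epsilon$. Let the loss $\mathcal L$ be bounded, continuous and symmetric, with convex sublevel sets. For every $\alpha$,*
$$\lim_{\epsilon\to0}\liminf_{N\to\infty}\inf_{\hat\beta}\sup_{\mathcal N_\epsilon}E\mathcal L\{\sqrt N(\hat\beta-\beta_1)\}=E\mathcal L\big[N\{0,(\mathbf I^\circ)^{-1}\}\big].$$
*The corresponding risk of $\hat\beta_k$ tends to this value as $k\to\infty$.*

The proof is in Appendix S3.4. Part 2 does not follow from the density of motif statistics alone, because the approximating statistics must be exactly density-free. We construct them by analytic continuation in a node-sampling probability.

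## 5. CONCLUDING REMARKS

At bounded degree, the program of GHPW is complete: adding motifs recovers all the information in the graph, whether or not the latent density is known. Three questions remain. First, we have no explicit rate for $k_N$ and no evidence on how large $k$ must be in practice. Second, Theorem 3 assumes bounded covariates. Third, our proof does not cover networks with a giant component, which can occur when $d\ge2$. We do not know whether motif counts remain efficient there.

## APPENDIX

### S1. Preliminaries

#### S1.1. Proof of Proposition 1

Let $d=1$, and say that an edge *covers* the segment between its endpoints. Put
$$\psi(l)=E\int_l^\infty(1+r)e^{-r^2/2\bar\gamma(X)^2}dr,$$
which decays faster than any power. The expected number of edges longer than $l$ that meet $[0,L]$ is at most $C(1+L)\psi(l)$.

The sum of $p_{ij}$ over pairs straddling the origin is almost surely finite, so the origin is uncovered with positive probability. By ergodicity, $\varpi(L)=P([0,L]\text{ is covered})\to0$. Coverings by edges of length at most $l$ are independent for intervals $3l$ apart. With $L_0=1$ and $L_{j+1}=2L_j+3L_j^{2/3}$, we have $L_j\asymp2^j$ and
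$$\varpi(L_{j+1})\le\varpi(L_j)^2+CL_j\psi(L_j^{2/3}).$$
For each $r$, the right side is eventually at most $2^{-r-1}\varpi(L_j)+2^{-rj}$. Hence $\varpi(L)=O(L^{-r})$.

For bounded covariates, replace $\bar\gamma$ by its supremum. The last term is then eventually at most $\exp(-c2^{4j/3})$. Induction from a large $j_0$ gives $\varpi(L_j)\le2^{-1-2^{j-j_0}}$, which is exponential decay in $L_j$.

Now add a node at the origin. Its component lies in $[-2L,2L]$ unless it has an edge longer than $L$ or one of $\pm[L,2L]$ is covered. The number of nodes in that interval is Poisson, so both claims for $d=1$ follow.

For general $d$, the neighbors of a node with covariate $x$ have intensity at most $Ce^{d\alpha}w_0(x)w_0(x')Q(dx')$. Here $w_0\ge1$ has all moments and does not depend on $\alpha$. For small $\alpha$, the component is dominated by a subcritical Galton–Watson tree whose offspring laws have all moments. ∎

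#### S1.2. Moments of Motif Statistics

Fix a direction $u$, and let a dot on $p_{ij}$ denote the derivative along $u$. The complete-data score is
$$S=\sum_{i\ne j}\zeta_{ij}+\sum_i\partial_u\log f_\eta(Z_i),\qquad\zeta_{ij}=\frac{\dot p_{ij}(a_{ij}-p_{ij})}{p_{ij}(1-p_{ij})},$$
and $u^\top\dot\ell_N=E(S|A,\mathbb X)$. Since $|\dot p_{ij}|\le C\|\tilde X_j\|\,p_{ij}|\log p_{ij}|$,
$$E(|\zeta_{ij}|^r|\mathbb Z,\mathbb X)\le C_r\|\tilde X_j\|^rp_{ij}^{1/2}\qquad(r\ge1).\tag{S.1}$$

**Lemma 1.** *Assume (C1). Let $\theta_N\to\theta$, and let the latent density converge uniformly to $f$.*

*(a) $\bar M\to N\{0,\Sigma(M)\}$ in distribution and in all moments. Also, $N^{-1}\partial_\vartheta E(M|\mathbb X)\to\dot{\mathsf m}(M)$ in $L^2$, uniformly over shrinking neighborhoods.*

*(b) Suppose the number of nodes is Poisson with mean $N+o(N)$. Then $N^{-1}\mathrm{Var}\,M\to\Sigma^P(M)$ and $N^{-1}\partial_\vartheta EM\to\dot{\mathsf m}(M)$, uniformly over statistics with bounded orders and coefficients.*

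*(c) $M-EM$ and $S$ have $r$th moments $O(N^{r/2})$, locally uniformly in $\theta$. The bound for $S$ also holds in the setting of (b).*

*Proof.* Substitute $z_r=z_1+N^{-1/d}y_r$. Then $N^{n-1}$ times the conditional probability of $H$ given the covariates converges to $\chi_H\int f^n$. This uses $L^1$-continuity of translations, the Gaussian integral and Kirchhoff's matrix-tree theorem. This quantity and its first two derivatives are bounded by $C\exp(C\sum\|x_r\|)$. So it converges, with its gradient, in every $L^r(Q^n)$. The claims about derivatives follow, using the law of large numbers for $U$-statistics in (a).

Expanding a variance over overlapping tuples gives the gluings, and hence (b). Conditional centering subtracts products of conditional means. Only overlaps in one node survive in those products, and they give $E\bar g\bar g'$.

A joint cumulant of summands vanishes unless their tuples overlap in a connected pattern. Suppose such a pattern has $v$ nodes, and expand the cumulant into products of expectations. Integrate the positions in each factor along a spanning forest of its edges. Together these forests connect all $v$ nodes, so each product is $O(N^{1-v})$. There are $O(N^v)$ such tuples, so every cumulant of the sum is $O(N)$. This proves the limit in (a) and, with (S.1), part (c). In the Poisson case, condition on the number of nodes. ∎

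### S2. Approximation of the Score

Assume (C1) and (C2), and let $\vartheta_N\to\vartheta$. In this section the nodes $v=(z,x)$ form a Poisson process with intensity $\mu=(N+N^{2/3})f_{\eta_N}\otimes Q$. Let $Y$ be the network with its positions, $G$ the observed network, and $\dot\ell=E(S|G)$. For random variables, write $\langle\Phi,\Phi'\rangle=\mathrm{Cov}(\Phi,\Phi')/N$, with norm $\|\Phi\|$.

**Proposition 3.** *For each $\varepsilon>0$ there are motif statistics $M_N$, with uniformly bounded orders and coefficients, such that $\limsup\|\dot\ell-M_N\|\le\varepsilon$.*

Lemma 2 controls sums over components. Lemma 3 shows that bounded statistics respond additively to local changes. Lemma 4 removes the changes that involve large components.

#### S2.1. Notation

Let $w(v)=\|\tilde x\|+\bar\gamma(x)^d$. For a node set $K$, its *size* is $|K|=\sum_{v\in K}w(v)$, and $\#K$ is its cardinality. Let $\varphi(v,v')$ be the probability of at least one edge between $v$ and $v'$. Put
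$$q(K,K')=\prod_{v\in K,v'\in K'}\{1-\varphi(v,v')\},\qquad\phi_K(v)=1-q(K,\{v\}),\qquad e_K=q(K,Y)e^{\mu(\phi_K)}.$$
Thus $e_K$ is the density of the network with intensity $(1-\phi_K)\mu$ relative to $Y$.

Let $K_v$ be the component of $v$. Under an integral against $\mu(dv)$, the node $v$ is first added to $Y$ with random edges. For large $N$, the rescaled $Y$ is a subgraph of the network in (C2). In that network, stationarity and the Mecke formula give
$$E|K_o|^r\le E\Big\{(\#K_o)^{r-1}\sum_{v\in K_o}w(v)^r\Big\}=E\{(\#K_o)^rw(o)^r\}<\infty .$$
The integral of $\varphi(v,v')^{1/2}$ over the rescaled position of $v'$ is at most $C\{w(v)+w(v')\}$. Consequently
$$\int E|K_v|^r\mu(dv)\le C_rN,\qquad\int\phi_K(v)E|K_v|^r\mu(dv)\le C_r|K|.\tag{S.2}$$

The letter $\kappa$ denotes a connected graph with positions, and $[\kappa]$ its observed version up to isomorphism. A plus sign between graphs denotes their union with no connecting edges. Let $\rho$ be the intensity measure of the components of $Y$. It equals $e^{-\mu(\phi_\kappa)}$ times $\mu^n/n!$ times the probability of the edge pattern of $\kappa$.

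Given $\kappa$, call each $v\in Y$ *hit* independently with probability $\phi_\kappa(v)$. Let $Y^\kappa$ be $Y$ without its hit nodes, and let $J$ be the union of the components of $Y$ that contain hit nodes. The Mecke formula gives
$$E\sum_{\kappa\in Y}g(\kappa,Y-\kappa)=\int Eg(\kappa,Y^\kappa)\,d\rho=\int E\{g(\kappa,Y)e_\kappa\}\,d\rho.\tag{S.3}$$
The number of hit nodes is Poisson with mean at most $C|\kappa|$. So (S.2) and Hölder's inequality give $E|J|^r\le C_r|\kappa|^r$.

Define $U(s)=\sum_{\kappa\in Y}s(\kappa)$ and $\|s\|_\rho^2=N^{-1}\int s^2d\rho$. Define also the innovation
$$W(g)=\sum_{\kappa\in Y}g(\kappa,Y-\kappa)-\int g(\kappa,Y)e_\kappa\,d\rho .$$
With $D_\kappa\Phi=\Phi(Y+\kappa)-\Phi(Y)$, formula (S.3) yields
$$E\{\Phi W(g)\}=\int E(D_\kappa\Phi\,g\,e_\kappa)\,d\rho,\qquad\mathrm{Cov}\{\Phi,U(s)\}=\int s\,E\{\Phi(Y^\kappa+\kappa)-\Phi(Y)\}\,d\rho.\tag{S.4}$$
Finally, we use the Poincaré inequality for edge-marked Poisson processes (Last et al., 2021, Section 5). For square integrable $\Phi$,
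$$\mathrm{Var}\,\Phi\le E\sum_{v\in Y}\{\Phi(Y)-\Phi(Y-v)\}^2 .$$

#### S2.2. Sums over Components

**Lemma 2.** *Uniformly in large $N$, $c\|s\|_\rho\le\|U(s)\|\le C\|s\|_\rho$. If $t(\kappa)$ vanishes for $|\kappa|>j$, then $\|W(t)\|\le C_j\|t\|_\rho$.*

*Proof.* By (S.4),
$$\mathrm{Cov}\{U(s),U(t)\}=\int st\,d\rho+\iint s(\kappa)t(\kappa')\,\mathsf k(d\kappa,d\kappa'),$$
where $\mathsf k$ is a symmetric signed measure. It equals $\rho(d\kappa)$ times the difference between the component intensities of $Y^\kappa$ and $Y$. All differing components lie inside components of hit nodes. By (S.2), $\int_{\kappa'}|\kappa'|^2\,d|\mathsf k|\le C|\kappa|\rho(d\kappa)$. The Cauchy–Schwarz inequality with weights $|\kappa'|/|\kappa|$ and $|\kappa|/|\kappa'|$ then gives
$$\Big|\langle U(s),U(t)\rangle-N^{-1}\!\int st\,d\rho\Big|\le C\,\big\||\kappa|^{-1/2}s\big\|_\rho\,\big\||\kappa|^{-1/2}t\big\|_\rho.\tag{S.5}$$
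This proves the upper bound.

Next, $\mathrm{Cov}(e_\kappa,e_{\kappa'})=e^{\mu(\phi_\kappa\phi_{\kappa'})}-1$, which is at most $C_j\mu(\phi_\kappa\phi_{\kappa'})$ for sizes up to $j$. Also,
$$\int\phi_{\kappa'}(v)\rho(d\kappa')\le\mu\{\varphi(v,\cdot)\}\le Cw(v).\tag{S.6}$$
So the covariance kernel has row integrals at most $C_j$, and the bound on $W(t)$ follows.

By (S.4), $\mathrm{Cov}\{U(s),W(t)\}=\int st\,d\rho$. Taking $t=s1_{|\kappa|\le j}$ gives $\|s1_{|\kappa|\le j}\|_\rho\le C_j\|U(s)\|$. Taking $t=s1_{|\kappa|>j}$ in (S.5) gives
$$\|s1_{|\kappa|>j}\|_\rho\le C\|U(s)\|+Cj^{-1/2}\|s\|_\rho .$$
Choose $j$ large and add the two bounds. ∎

#### S2.3. Additivity of Local Responses

Fix a size bound $l$, on which constants may depend. Let $\omega$ be the measure on connected observed graphs given, on $n$ nodes, by counting measure on adjacency matrices times $Q^n/n!$. A disconnected observed graph is represented as the list of its components, with the product measure. All integrals against $\omega$ below are over sizes at most $l$.

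The image of $\rho$ under $\kappa\mapsto[\kappa]$ is $Nr(\Gamma)\omega(d\Gamma)$, with $c\le r\le C$. For the upper bound, integrate positions along a spanning tree. For the lower bound, keep only configurations whose rescaled distances lie in a fixed compact subset of $(0,\infty)$.

Consider a signed measure $\pi$ on pairs $(K,\Gamma)$. Here $K=(v_1,\dots,v_n)$ has size at most $l$, and $\Gamma$ is an observed graph on some of its nodes. Call $\pi$ *local* if, for each of the finitely many edge patterns,
$$|\pi|\le C\sum_{\text{trees }T}\prod_{\{i,j\}\in T}\varphi(v_i,v_j)^{1/2}\,\mu(dv_1)\cdots\mu(dv_n).$$
Integrating positions along the tree shows that $\pi=\pi(dK|\Gamma)\omega(d\Gamma)$, where
$$\int|\pi|(dK|\Gamma)\le CN,\qquad\int\phi_K(v)\,|\pi|(dK|\Gamma)\le Cw(v).\tag{S.7}$$

**Lemma 3.** *Let $F=F_N$ be a uniformly bounded function of $G$. Put $D_\Gamma F=F(G+\Gamma)-F(G)$ and $h(\Gamma)=\sqrt N\,ED_\Gamma F$. Then $\int h^2d\omega\le C$ over connected graphs. For every local $\pi$,*
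$$\sqrt N\int E(D_\Gamma F\,e_K)\,d\pi=\int\sum_{\Gamma'\text{ component of }\Gamma}h(\Gamma')\,d\pi+O(\sqrt N).\tag{S.8}$$

*Proof.* Call a functional $\xi$ *stable* if $E\xi^2\le C$ and $|D_\kappa\xi|\le CN^{-1/2}$ whenever $|\kappa|\le l$. By (S.7) and the Poincaré inequality, $N^{-1/2}\int(e_K-1)\pi(dK|\Gamma)$ is stable. In particular, so is $\sqrt N(\bar e_\Gamma-1)$, where $\bar e_\Gamma=\int e_\kappa\,\rho(d\kappa|[\kappa]=\Gamma)$.

*Step 1.* We show that, for any uniformly stable family $\xi_\Gamma$,
$$\int E(D_\Gamma F\,\xi_\Gamma)\,\omega(d\Gamma)=O(N^{-1/2}).\tag{S.9}$$
Add the components of $\Gamma$ one at a time, absorbing the earlier ones into $F$. This reduces the claim to connected $\Gamma$. Inserting the factor $\bar e_\Gamma$ changes the integral by $O(N^{-1/2})$. Since $F$ does not see positions, (S.4) identifies the new integral with $N^{-1}E\{FW(g)\}$, where $g(\kappa,Y)=\xi_{[\kappa]}(Y)/r([\kappa])$.

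Write $g',e',q$ for $g(\kappa',Y),e_{\kappa'},q(\kappa,\kappa')$. Applying (S.3) twice gives
$$EW(g)^2=\int E(g^2e_\kappa)\,d\rho+\iint E\big[e_\kappa e'\{q\,D_{\kappa'}g\,D_\kappa g'+(1-q)gg'\}\big]\,d\rho\,d\rho .$$
Here $e_\kappa\le C$, the mass of $\rho$ is $O(N)$, and $\iint(1-q)\,d\rho\,d\rho\le\iint\varphi\,d\mu\,d\mu=O(N)$. Stability therefore gives $EW(g)^2=O(N)$, which proves (S.9).

*Step 2.* For a function $a$ on connected graphs, put $\xi^a=N^{-1/2}W(a/r)$. By (S.4),
$$\int ah\,d\omega=E(F\xi^a)-\int a(\Gamma)\,E\{D_\Gamma F\,\sqrt N(\bar e_\Gamma-1)\}\,\omega(d\Gamma).\tag{S.10}$$
By Lemma 2, the right side is at most $C\|a\|_{L^2(\omega)}$. Hence $\int h^2d\omega\le C$.

If $|a|\le1$, then $\xi^a$ is stable, and the last term in (S.10) is $O(N^{-1/2})$ by (S.9). Apply (S.10) with $D_{\Gamma'}F$ in place of $F$. This replaces $h(\Gamma)$ by $h(\Gamma+\Gamma')-h(\Gamma)-h(\Gamma')$; take $a$ to be the sign of this expression. Integrating over $\Gamma'$ and using (S.9) once more, we obtain
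$$\iint|h(\Gamma+\Gamma')-h(\Gamma)-h(\Gamma')|\,d\omega\,d\omega=O(N^{-1/2}).\tag{S.11}$$

*Step 3.* By (S.9), replacing $e_K$ by $1$ changes the left side of (S.8) by $O(\sqrt N)$. The result is $\int h(\Gamma)\,d\pi$. Now apply (S.11) repeatedly, together with (S.7). ∎

#### S2.4. Removing Large Components

Call a linear functional $T$ a *$k$-move* if $T(\Phi)=\int E(D_\Gamma\Phi\,e_K)\,d\pi$ for functions $\Phi$ of $G$, where $\pi$ is local and every component of $\Gamma$ has size at most $k$.

**Lemma 4.** *There are $\varepsilon_k\to0$ with the following properties.*

*(a) If $s$ is bounded and supported on $|\kappa|\le k$, then $\mathrm{Cov}\{\Phi,U(s)\}=T_s(\Phi)+\mathrm{Cov}(\Phi,V)$, with $T_s$ a $k$-move and $\|V\|\le\varepsilon_k\|s\|_\rho$.*

*(b) $\mathrm{Cov}(\Phi,S)=T(\Phi)+\mathrm{Cov}(\Phi,V)$, with $T$ a $k$-move and $\|V\|\le\varepsilon_k$.*

*Proof.* (a) Let $B$ be the event that $|J|>k^2$ or that some component of $J$ has size above $k$. By (S.2), $P(B)\le C_rk^{-r}$ for every $r$. Define
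$$T_s(\Phi)=\int s\,E\big[1_{B^c}\{\Phi(Y^\kappa+\kappa)-\Phi(Y)\}\big]d\rho.\tag{S.12}$$
Given $J$ and its hit nodes, $Y-J$ has density $e_K$ with $K=\kappa\cup J$. The two networks in (S.12) add to $Y-J$ the graphs $\kappa+J^\circ$ and $J$, where $J^\circ$ is $J$ without its hit nodes. Edges and hits connect $K$. By the Mecke formula, $T_s$ is therefore a $k$-move with $l=k+k^2$.

By (S.3) and (S.4), the remainder corresponds to the mean-zero variable $V=V_1-V_2$, where
$$V_1=\sum_{\kappa\in Y}s(\kappa)a(\kappa,Y-\kappa),\qquad V_2=\int s(\kappa)P(B|Y)\,d\rho,\qquad a(\kappa,y)=P(B|Y^\kappa=y).$$
Here $a$ is computed by adding to $y$ Poisson hit nodes of intensity $\phi_\kappa\mu$. We apply the Poincaré inequality. The event $B$ is increasing in the node set, and deleting $v$ affects it only if $v\in J$.

For $V_2$, deleting $v$ changes $P(B|Y)$ by at most $P(B,v\in J|Y)$. By (S.6), $\int P(v\in J|Y)\,d\rho\le C|K_v|$. The Cauchy–Schwarz inequality gives
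$$\mathrm{Var}\,V_2\le C\int s^2E(|J|^21_B)\,d\rho .$$

For $V_1$, deleting $v$ has three effects. We bound the expected sum over $v$ of the square of each.

1. The term of $K_v$ disappears. This contributes at most $k\int s^2P(B)\,d\rho$.
2. Terms for the components of $K_v-v$ appear. Their number is at most the number of neighbors of $v$. The Cauchy–Schwarz inequality and (S.3) give the bound
$$\int s^2\int\phi_\kappa(v)E\{(1+\deg v)1_B\}\,\mu(dv)\,d\rho\le Ck\int s^2P(B)^{1/2}d\rho .$$
3. For every other $\kappa$, the factor $a$ decreases by at most $P(B,v\in J|Y^\kappa=Y-\kappa)$, which is at most $\mu(\phi_\kappa\phi_{K_v})$. Use the second bound for one factor in the Cauchy–Schwarz inequality and the first for the other. By (S.3), the contribution is at most
$$\int s^2E(1_B|J|R)\,d\rho,\qquad R=\sum_{v'\in Y+\kappa}\mu\{\varphi(v',\cdot)\phi_J\}.$$
Each summand of $R$ is at most $C|J|$, and so is its integral against $\mu(dv')$. Since $Y-J$ is a thinned Poisson network, $E(R|J)\le C|J|(|J|+k)$.

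Because $E|J|^r\le C_rk^r$ and $P(B)$ decays faster than any power of $k$, every bound is at most $\varepsilon_k^2\int s^2d\rho$.

(b) The density part of $S$ is $U(s_0)$ with $|s_0|\le C|\kappa|$. Apply (a) to $s_01_{|\kappa|\le k}$, and Lemma 2 to the rest.

For the edge part, the node set $K=K_v\cup K_{v'}$ does not depend on $a_{vv'}$. Hence
$$E\Big(\Phi\sum\zeta_{vv'}1_{|K|\le k}\Big)=E\sum\dot p_{vv'}1_{|K|\le k}\{\Phi(a_{vv'}=1)-\Phi(a_{vv'}=0)\}.$$
This is a $k$-move, by the Mecke formula and $|\dot p|\le C_k\varphi^{1/2}$.

It remains to bound $V_0=\sum\zeta_{vv'}1_{|K|>k}$. Let $\bar A_v=\sum_{v'}(|\zeta_{vv'}|+|\zeta_{v'v}|)$, and let $A_v$ be the same sum restricted to $|K|>k$. Deleting a node changes only terms with an endpoint in its component. So $\mathrm{Var}\,V_0\le E\sum_v|K_v|^2A_v^2$. Using $1_{|K|>k}\le(|K_v|+|K_{v'}|)/k$ and symmetry,
$$\mathrm{Var}\,V_0\le Ck^{-1}E\sum_v|K_v|^4(1+\bar A_v)^3\le CN/k .$$
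The last step uses (S.2) and $E\sum_v\bar A_v^r=O(N)$. The latter holds by (S.1), since $\bar A_v$ is compound Poisson given $v$. ∎

#### S2.5. Proof of Proposition 3

Fix a small $\varepsilon$. By Lemma 1(c), we can clip $\dot\ell/\sqrt N$ at a fixed level to get $F$ with $\|\sqrt NF-\dot\ell\|\le\varepsilon$. Choose $k$ with $\varepsilon_k\le\varepsilon$. Let $h$ be as in Lemma 3, restricted to connected graphs of size at most $k$. Split it as $h=h^\circ+h^>$, according to whether $|h|\le L$ or not. Then $\int|h^>|d\omega\le C_k/L$. Put $R=\sqrt NF-U(h^\circ)$.

By (S.8), every $k$-move satisfies $T(R)=T\{U(h^>)\}+O(\sqrt N)$. For the move in Lemma 4(b), $|T\{U(h^>)\}|\le C_kN/L$ by (S.7).

The same bound holds for $T_{h^\circ}$, with $C_k$ independent of $L$. Indeed, in (S.12) the term $h^\circ([\kappa])h^>([\kappa])$ vanishes. The other terms evaluate $h^>$ on nodes disjoint from $\kappa$, so they total at most $C_kN\int|h^\circ|d\omega\int|h^>|d\omega$.

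Take $L$ large and then $N$ large. Lemmas 4 and 2 give
$$|\langle R,S\rangle|\le\varepsilon+\varepsilon\|R\|,\qquad|\langle R,U(h^\circ)\rangle|\le\varepsilon+C\varepsilon\|R\|(1+\|R\|),$$
where $C$ does not depend on $\varepsilon$. Since $R$ is a function of $G$, we have $\langle R,S\rangle=\langle R,\dot\ell\rangle$. Therefore
$$\|R\|^2=\langle R,\sqrt NF-\dot\ell\rangle+\langle R,S\rangle-\langle R,U(h^\circ)\rangle\le C\varepsilon(1+\|R\|^2).$$
Thus $\|\dot\ell-U(h^\circ)\|\le C\sqrt\varepsilon$.

It remains to replace components by motifs. For a connected induced subgraph $K$, let $\partial K$ be the number of its outside neighbors. Then $U(h^\circ)=\sum_Kh^\circ([K])1_{\partial K=0}$. Replacing the indicator by $\sum_{i\le j}(-1)^i\binom{\partial K}{i}$ gives a motif statistic of order at most $k+j$ with bounded coefficients. The error is $U(s)$, where
$$|s(\kappa)|\le L\sum_{K\subset\kappa,\,|K|\le k}2^{\partial K}1_{\partial K>j}.$$
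The sum has at most $|\kappa|^k$ terms. Under the Mecke formula, $\partial K$ is Poisson with mean at most $Ck$. The Cauchy–Schwarz inequality and (S.2) show that $\|s\|_\rho\to0$ as $j\to\infty$, uniformly in $N$. Lemma 2 completes the proof. ∎

### S3. Proofs of the Main Results

#### S3.1. Proof of Theorem 1

*Parts 1 and 2.* Work along any sequence $\vartheta_N\to\vartheta$. By Lemma 1(a),
$$E(N^{-1/2}u^\top\dot\ell_N-\bar M)^2=N^{-1}E(u^\top\dot\ell_N)^2-2u^\top\dot{\mathsf m}(M)+\Sigma(M)+o(1).\tag{S.13}$$
So $\liminf N^{-1}E(u^\top\dot\ell_N)^2\ge u^\top\mathbf Iu$, and $\mathbf I$ is finite by Lemma 1(c).

The Poisson network has at least $N$ nodes with probability tending to one. Deleting nodes cannot increase Fisher information. Proposition 3 and Lemma 1(b) therefore give
$$\limsup N^{-1}E(u^\top\dot\ell_N)^2\le\limsup\|\dot\ell\|^2\le\sup_M\{2u^\top\dot{\mathsf m}(M)-\Sigma^P(M)\}\le u^\top\mathbf Iu.\tag{S.14}$$
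Equality holds throughout, and (S.13) gives part 2. For positivity, take a single edge with coefficient $\mathrm{sign}(\tilde x^\top u)$ at the receiver. Its derivative $u^\top\dot{\mathsf m}$ is a positive multiple of $E(\gamma_\theta^d|\tilde X^\top u|)>0$.

*Part 3.* Asymptotic normality follows from part 2 and Lemma 1(a). Put $\vartheta_s=\vartheta+su/\sqrt N$, $\Lambda_s=L_N(\vartheta_s)/L_N(\vartheta)$ and $\iota=u^\top\mathbf Iu$. Choose $M$ within $\varepsilon^2$ of the supremum in (2.1), so that $|u^\top\dot{\mathsf m}(M)-\iota|\le C\varepsilon$. Let $\Delta=\bar M$, centered at $\vartheta$.

Since (S.13) and (S.14) hold along every sequence, Lemma 1(a) gives
$$\partial_s\log\Lambda_s=\Delta-s\iota+r_s,\qquad\limsup_N\sup_{0\le s\le1}E_{\vartheta_s}|r_s|\le C\varepsilon .$$
Integrating the derivative of $\Lambda_se^{-s\Delta+s^2\iota/2}$, we get
$$E\big(|\Lambda_1e^{-\Delta+\iota/2}-1|\,1_{|\Delta|\le L}\big)\le e^{L+\iota/2}\int_0^1E_{\vartheta_s}|r_s|\,ds .$$
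Also $P(|\Delta|>L)\le C/L^2$. Let $N\to\infty$, then $\varepsilon\to0$, then $L\to\infty$.

*Part 4.* We follow the method of Ibragimov and Has'minskii (1981). Let $\Lambda(u)=L_N(\theta+u/\sqrt N)/L_N(\theta)$, with the parameter in a fixed ball. The mean of the edge statistic above moves by at least $c\sqrt N\|u\|$ between the two parameter values. By Lemma 1(c), a test based on it has errors $O(\|u\|^{-r})$ for every $r$. Hence $E\Lambda(u)^{1/2}$ decays faster than any power of $\|u\|$, uniformly in $N$.

Fix $r>\dim\theta$ and put $\Psi=\Lambda^{1/(2r)}$. For any $\xi$, we have $E(\Lambda^{1/2}\xi)\le(E\Lambda^{1/2})^{1/2}\{E(\Lambda\xi^4)\}^{1/4}$. The moments of the normalized score are bounded by Lemma 1(c), so
$$E(\Psi^r+\|\nabla\Psi\|^r)\le C(E\Lambda^{1/2})^{1/2}.$$
Apply Morrey's inequality on unit cubes. It shows that $\Lambda$ is tight on compact sets. Summing over cubes also gives $\limsup_NP\{\sup_{\|u\|>L}\Lambda(u)\ge1\}\to0$ as $L\to\infty$. So $\hat\theta_{\rm mle}$ is $\sqrt N$-consistent, and the expansion in part 3 is uniform on compact sets. Maximizing that expansion proves the claim. ∎

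#### S3.2. Proof of Theorem 2

We have
$$u^\top\mathbf I_ku=\sup_{c\in\mathbb R^k}\{2c^\top\mathbf D_ku-c^\top\boldsymbol\Sigma_kc-\|c\|^2/k\}.$$
By Hölder's inequality, $\dot{\mathsf m}$ and $\Sigma$ are continuous in $g\in L^4(Q^n)$. The box indicators span a dense subspace there, so $\mathbf I_k\uparrow\mathbf I$.

The plug-in matrices are consistent by the uniform law of large numbers. Lemma 1(a) then gives
$$\sqrt N(\hat\theta_k-\theta)=\mathbf I_k^{-1}\mathbf D_k^\top\boldsymbol\Omega_k\bar{\mathbf M}_k+o_p(1).$$
The leading term has limiting covariance $\mathbf V_k\le\mathbf I_k^{-1}$, because $\boldsymbol\Sigma_k\le\boldsymbol\Omega_k^{-1}$. Its covariance with $N^{-1/2}\dot\ell_N$ tends to the identity. So its difference from $N^{-1/2}\mathbf I^{-1}\dot\ell_N$ has limiting covariance $\mathbf V_k-\mathbf I^{-1}$, which is nonnegative and tends to zero. A diagonal argument and Theorem 1(4) finish the proof. ∎

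#### S3.3. Proof of Proposition 2

In the Poisson model, $\|S-\dot\ell\|^2\to u^\top(\mathbf I_{\rm or}-\mathbf I)u$. Replacing $u\neq 0$ by $-u$ if necessary, choose a bounded covariate set of positive probability on which $\tilde x^\top u\ge c>0$.

Consider two-node components $\kappa$ with both edges present and both covariates in this set. Let $y$ be their rescaled distance. On these components put
$$t(\kappa)=\frac{1_{y>L}}{\rho(y>L|[\kappa])}-\frac{1_{y<1}}{\rho(y<1|[\kappa])},$$
and let $t=0$ elsewhere. The function $t$ is bounded, so $\|W(t)\|\le C$. By (S.4), $W(t)$ is uncorrelated with $U(h)$ for every function $h$ of $[\kappa]$.

On the other hand,
$$E(D_\kappa S\,e_\kappa)=y^2\sum_{v\in\kappa}\tilde x_v^\top u/\gamma_\theta(x_v)^2+O(1),$$
because the non-edges contribute at most $\int|\dot p|\,d\mu\le C$. So $\langle S,W(t)\rangle\ge c'>0$ for large $L$. Hence $\|S-U(h)\|$ is bounded below, uniformly in $h$. Proposition 3 transfers this bound to $\|S-\dot\ell\|$. ∎

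#### S3.4. Proof of Theorem 3

*Part 1.* A single edge with receiver coefficient $u^\top\{x-E(\gamma_\theta X)/E\gamma_\theta\}$ is density-free and has positive derivative along $u$. So $\mathbf I^\circ$ is positive definite.

Since $\int|f'|<\infty$, the substitution in Lemma 1 shows that the centering used for $\hat\beta_k$ differs from $N^{-1}E(M|\mathbb X)$ by $O(N^{-1})$. The pilots solve smooth motif equations with nonsingular derivatives, the first being a concave Poisson regression. They are therefore $\sqrt N$-consistent by Lemma 1.

The expansion in S3.2 now applies. Taking the Schur complement for $\beta$ restricts the supremum there to density-free combinations. These suprema increase to $u^\top\mathbf I^\circ u$, since any approximation by boxes can be made density-free by subtracting small multiples of path counts. The influence function is density-free with identity derivative in $\beta$, so $\mathbf V_k^\circ\ge(\mathbf I^\circ)^{-1}$. Together these give $\mathbf V_k^\circ\to(\mathbf I^\circ)^{-1}$.

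*Part 2.* Density-free statistics have zero derivative in $\alpha$ and $\eta$, so $\mathbf I^\circ\le\mathbf I^*$. For the other inequality, put $t=e^{\alpha'-\alpha}<1$. Keeping each node with probability $t$ produces the model with intercept $\alpha'$ and $tN$ expected nodes. A subscript $t$ on $\mathsf m$ or $\Sigma^P$ means that $f$ is replaced by $tf$.

*Step 1: the limit space.* Let $\rho_\lambda$ be the intensity per unit length of observed components in the stationary network with intensity $\lambda$ and radii $\gamma_\theta$. On graphs with $n$ nodes it has the form $\lambda^n\int e^{-\lambda V}d\nu$. Here $\nu$ does not depend on $\lambda$, the integral is over relative positions, and $0\le V\le Cn$.

Put $\bar\rho_\tau=\int\rho_{\tau f(z)}dz$. By dominated convergence and (S.2), this is the limit of $\rho/N$ under the intensity $\tau\mu$, when tested against functions of polynomial growth. Each motif statistic is $U(h)$ for such a function $h$. By Lemma 2 and the last paragraph of S2.5, the completion of the motif statistics under $\Sigma_t^P$ is $L^2(\bar\rho_t)$, with an equivalent norm. The same holds with $1$ in place of $t$.

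Let $\bar\lambda=t\max f$. Since $f$ is Lipschitz, $\bar\rho_t\ge c\int_0^{\bar\lambda}\rho_{\lambda'}d\lambda'$. If $\lambda\le\bar\lambda/2$, keep only $\lambda'-\lambda\in[\bar\lambda/4n,\bar\lambda/2n]$. Otherwise keep only $\lambda'/\lambda\in[1-1/2n,1]$. On graphs with $n$ nodes, this gives
$$\rho_\lambda\le C\lambda n^2\bar\rho_t\quad(\lambda\le\bar\lambda),\qquad\bar\rho_\tau\le Cn^2\bar\rho_t\quad(\tau\le t).\tag{S.15}$$
Put $m_h(\lambda)=\int h\,d\rho_\lambda$. We have $|\lambda\partial_\lambda\rho_\lambda|\le Cn\rho_\lambda$ and $\int n^4d\rho_\lambda\le C\lambda$. By (S.15) and the Cauchy–Schwarz inequality, $h\mapsto m_h$ is continuous from $L^2(\bar\rho_t)$ to $C^1[0,\bar\lambda]$.

*Step 2: the efficient score.* By (S.14), the derivatives of $\mathsf m_t$ in the $\beta$-direction $u$ and in the directions $b$ have Riesz representers for $\Sigma_t^P$. Let $h$ be the first representer minus its projection on the closed span of the others. Then
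$$2u^\top\dot{\mathsf m}_t(h)-\Sigma_t^P(h)=\Sigma_t^P(h)\ge t\,u^\top\mathbf I^*(\alpha')u.\tag{S.16}$$
The node count represents the direction $b=1$. It is orthogonal to all these representers, because its mean does not vary along them. Hence $\int fb\,m_h'(tf)\,dz=0$ for every smooth compactly supported $b$. As $tf$ takes all values in $(0,\bar\lambda]$, we conclude that $m_h\equiv0$ on $[0,\bar\lambda]$.

*Step 3: two bounds for thinning.* Let $h_n$ be the restriction of $h$ to graphs with $n$ nodes. For complex $\tau$, define
$$\mathcal T_\tau h_n(\Gamma)=\sum_{K\subset\Gamma\ \text{connected, induced}}h_n(K)\,\tau^n(1-\tau)^{\partial K}.$$
For $\tau\in[0,1]$, $U(\mathcal T_\tau h_n)$ is the conditional mean of $U(h_n)$ after each node is kept with probability $\tau$. We claim that, as operators from $L^2(\bar\rho_t)$ to $L^2(\bar\rho_1)$ restricted to graphs with $n$ nodes,
$$\|\mathcal T_\tau\|\le C^n\quad(|\tau|\le2),\qquad\|\mathcal T_\tau\|\le Ce^{-cn}\quad(0\le\tau\le t).\tag{S.17}$$
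It suffices to treat bounded $h_n$. Let $\mathcal K$ be the set of nodes connected to $j$ added nodes. Exploring from the added nodes one at a time, Proposition 1 gives $Ee^{c_0\#\mathcal K}\le A_0^j$ for some constants $c_0>0$ and $A_0$.

For the first bound, the Cauchy–Schwarz inequality gives
$$|\mathcal T_\tau h_n(\Gamma)|^2\le4^n\binom{\#\Gamma}{n}\sum_Kh_n(K)^29^{\partial K}.$$
Integrate by the Mecke formula. Use $E81^{\partial K}\le C^n$, $\binom{\#\Gamma}{n}\le C^ne^{c_0\#\Gamma/2}$, and the fact that the observed image of $\nu$ is at most $C^n\bar\rho_t$.

For the second bound, let $Y'$ be the Poisson network with intensity $\tau\mu$. Form $Y''$ by keeping each node of $Y'$ with probability $z$ and adding new nodes, with fresh edges, at intensity $(1-z)\tau\mu$. Let $\mathcal G(z)$ be the covariance between the values of $U(h_n)$ on $Y'$ and $Y''$. Comparing two conditionally independent thinnings shows that $\mathrm{Var}\,U(\mathcal T_\tau h_n)=\mathcal G(\tau)$. The resampling is a reversible Markov semigroup with time $-\log z$. By the spectral theorem, $\mathcal G$ is increasing in $z$ and log-convex in $\log z$.

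Below, $\rho$ refers to the intensity $\tau\mu$. The upper bound in Lemma 2 is uniform over smaller intensities, so $\mathcal G(1)\le C\int h_n^2d\rho$. As in that lemma, $\mathcal G(z)$ is the integral of $h_n\otimes h_n$ against a symmetric signed measure.

Conditioning on a component $\kappa$ of $Y'$ with $n$ nodes changes $Y''$ in two ways. It deletes nodes at intensity at most $\phi_\kappa\mu$, and it adds a Binomial$(n,z)$ number of nodes of $\kappa$. The expected number of affected components with $n$ nodes is therefore at most
$$Cne^{-c_0n/2}+Ce^{-c_0n/2}e^{A_0zn}.$$
For a small fixed $z_0<t$, the Cauchy–Schwarz inequality gives $\mathcal G(z_0)\le Ce^{-cn}\int h_n^2d\rho$. Log-convexity gives the same bound for $\mathcal G(t)\ge\mathcal G(\tau)$, with a smaller $c$. Let $N\to\infty$, and use Lemma 2 and (S.15). This proves (S.17).

*Step 4: analytic continuation.* The function $\log\|\mathcal T_\tau h_n\|$ is subharmonic on $|\tau|<2$. Apply the two-constants theorem (Ransford, 1995, Section 4.3) to this disc slit along $[0,t]$. It bounds the function by the average of its two bounds from (S.17), weighted by harmonic measure. The harmonic measure of the slit tends to one at the slit. So exponential decay in $n$ holds on a connected complex neighborhood of $[0,t]$. On that neighborhood, $\mathcal T_\tau h=\sum_n\mathcal T_\tau h_n$ is analytic with values in $L^2(\bar\rho_1)$.

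Let $g_j$ be its Taylor coefficients at zero. By the identity theorem and the Hahn–Banach theorem, $\mathcal T_th$ lies in the closed span of the $g_j$. For $\tau\in[0,t]$, Step 2 gives
$$\int\mathcal T_\tau h\,d\bar\rho_1=\int m_h\{\tau f(z)\}\,dz=0 .$$
Thus every $g_j$ has mean zero.

Expanding $(1-\tau)^{\partial K}$ shows that $g_j$ is a sum over connected subgraphs with exactly $j$ nodes. Truncate $h_1,\dots,h_j$ at a high level, and subtract a small multiple of the path count of order $j$. By the first bound in (S.17) and Cauchy's estimate, this approximates $g_j$ by density-free statistics. Hence $\mathcal T_th$ is a limit of density-free statistics.

Finally, $\mathcal T_t$ is a conditional expectation. So $\dot{\mathsf m}(\mathcal T_th)=\dot{\mathsf m}_t(h)$ and $\Sigma^P(\mathcal T_th)\le\Sigma_t^P(h)$, first for motif statistics and then by continuity. With $\Sigma\le\Sigma^P$ and (S.16),
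$$u^\top\mathbf I^\circ(\alpha)u\ge2u^\top\dot{\mathsf m}(\mathcal T_th)-\Sigma^P(\mathcal T_th)\ge t\,u^\top\mathbf I^*(\alpha')u .$$
This proves the inequalities in part 2. They show that $e^\alpha\mathbf I^*(\alpha)$ is monotone, so it has at most countably many discontinuities. At every other point, $\mathbf I^\circ=\mathbf I^*$.

*Part 3.* Apply Theorem 1(3) and the local asymptotic minimax theorem to finite-dimensional submodels through $(\alpha-\epsilon/2,\beta,f)$. The resulting lower bound has covariance
$$\mathbf I^*(\alpha-\epsilon/2)^{-1}\ge e^{-\epsilon/2}\mathbf I^\circ(\alpha)^{-1}.$$
Letting $\epsilon\to0$ gives the lower bound in the theorem.

Conversely, Lemma 1 and the proof of part 1 hold along every sequence $(\theta_N,f_N)\in\mathcal N_{\epsilon_N}$ with $\epsilon_N\to0$. So the limiting maximal risk of $\hat\beta_k$ is $E\mathcal L\{N(0,\mathbf V_k^\circ)\}$. Let $k\to\infty$. ∎

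## REFERENCES

Baddeley, A., Møller, J., and Pakes, A. G. (2008), "Properties of Residuals for Spatial Point Processes," *Annals of the Institute of Statistical Mathematics*, 60, 627–649.

Bickel, P. J., Chen, A., and Levina, E. (2011), "The Method of Moments and Degree Distributions for Network Models," *Annals of Statistics*, 39, 2280–2301.

Bickel, P. J., Choi, D., Chang, X., and Zhang, H. (2013), "Asymptotic Normality of Maximum Likelihood and Its Variational Approximation for Stochastic Blockmodels," *Annals of Statistics*, 41, 1922–1943.

Bickel, P. J., Ritov, Y., and Rydén, T. (1998), "Asymptotic Normality of the Maximum-Likelihood Estimator for General Hidden Markov Models," *Annals of Statistics*, 26, 1614–1635.

Chamberlain, G. (1987), "Asymptotic Efficiency in Estimation With Conditional Moment Restrictions," *Journal of Econometrics*, 34, 305–334.

Chang, X., Huang, D., and Wang, H. (2019), "A Popularity-Scaled Latent Space Model for Large-Scale Directed Social Network," *Statistica Sinica*, 29, 1277–1299.

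Gao, W. Y., Li, M., and Zheng, Y. (2026), "Laplace Approximation for Sparse Network Formation With Correlated Random Effects," arXiv:2612.27832.

Gao, Z., Huang, D., Pan, R., and Wang, H. (2026), "Popularity Regression-Based Latent Space Model for Large-Scale Sparse Network Analysis," arXiv:2609.37284.

Gouéré, J.-B. (2008), "Subcritical Regimes in the Poisson Boolean Model of Continuum Percolation," *Annals of Probability*, 36, 1209–1220.

Hansen, L. P. (1982), "Large Sample Properties of Generalized Method of Moments Estimators," *Econometrica*, 50, 1029–1054.

Hoff, P. D., Raftery, A. E., and Handcock, M. S. (2002), "Latent Space Approaches to Social Network Analysis," *Journal of the American Statistical Association*, 97, 1090–1098.

Ibragimov, I. A., and Has'minskii, R. Z. (1981), *Statistical Estimation: Asymptotic Theory*, Springer.

Last, G., Nestmann, F., and Schulte, M. (2021), "The Random Connection Model and Functions of Edge-Marked Poisson Processes: Second Order Properties and Normal Approximation," *Annals of Applied Probability*, 31, 128–168.

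Le Cam, L., and Yang, G. L. (1988), "On the Preservation of Local Asymptotic Normality Under Information Loss," *Annals of Statistics*, 16, 483–520.

Li, J., Wu, S., Cui, C., Xu, G., and Zhu, J. (2023), "Statistical Inference on Latent Space Models for Network Data," arXiv:2312.06605.

Liu, Q., and Privault, N. (2023), "Normal Approximation of Subgraph Counts in the Random-Connection Model," arXiv:2301.12145.

Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge University Press.

Tian, Y., Sun, J., and He, Y. (2026), "Bridging Theory and Practice: Statistical Inference for Latent Space Models of Networks," arXiv:2605.08677.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.
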